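\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LIN}{\mathit{LIN}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\WP}{\ensuremath{\mathsf{W[P]}}}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}}
\newcommand{\LCS}{\textnormal{\textsf{LOG-CIRCUIT-SAT}}}

\title{Bayesian Agency: A Randomized Logarithmic Gain over\\ Linear Contracts and a Matching W[P] Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider hidden-action \emph{principal-agent} problems in which a single contract is offered to an agent with $n$ actions and one of $\ell$ private types. The type determines both the costs and the outcome distributions of the actions. In the worst case, \emph{linear} contracts lose a factor $\Theta(n\ell)$ with respect to optimal ones. Castiglioni, Marchesi, and Gatti (2021) proved that a loss $\ell^{1-\epsilon}$ is \NP-hard to achieve on instances with about $\ell^2$ actions, and they asked what is possible with few actions.

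First, we give a randomized polynomial-time algorithm with loss $O(n\ell/\log(n\ell))$ on all instances. Then, we prove two lower bounds, which hold for every constant $n\ge2$ and also when $n$ grows polynomially with $\ell$. A loss $n\ell^{1-\epsilon}$ is \NP-hard to achieve. Moreover, the loss of our algorithm can be improved by a computable unbounded factor in randomized polynomial time \emph{if and only if} the class \WP{} has randomized fixed-parameter algorithms. Finally, we consider contracts with a constant multiplicative loss $\rho$ and a small additive loss. Linear contracts achieve additive loss $\exp(-\rho)/\rho$. We prove that, for every $\epsilon>0$ and a suitable $c_\epsilon>0$, additive loss $c_\epsilon\exp(-(1+\epsilon)\rho)$ is \NP-hard to achieve, even with two actions.
\end{abstract}

\section{Introduction}

A principal who delegates a task usually sees its result, but not the effort behind it. To motivate the agent, she commits to a \emph{contract}, which attaches a payment to each possible outcome. Often she is also unsure whom she is dealing with. A crowdsourcing platform, for instance, posts one payment rule for workers who differ in their skills and costs. The \emph{Bayesian} principal-agent problem models this by drawing the agent's type from a known distribution.

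The simplest contracts are \emph{linear}: the agent receives a fixed share of the reward. Optimal contracts are hard to compute in the Bayesian model, so \citet{cmg21} proposed to judge linear contracts against \emph{tractable} ones, namely those computable in polynomial time. They proved two hardness results, and concluded that tractable contracts are essentially no better than linear ones in the worst case.

Their results leave a large gap. With $n$ actions and $\ell$ types, the worst-case multiplicative loss of linear contracts is $\Theta(n\ell)$ \citep{gsw21}. To our knowledge, no polynomial-time algorithm with a better guarantee was known. The hardness factor of \citet[Theorem~5]{cmg21} is $\ell^{1-\epsilon}$ on instances with $n=\ell^2-\ell+1$, which is less than $(n\ell)^{1/3}$. Their second hardness result, on mixed multiplicative-additive guarantees, needs more actions as the multiplicative factor grows. They leave open whether good approximations exist for agents with few actions.

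\subsection{Original Contributions}

We determine the order of the best multiplicative loss achievable in randomized polynomial time, for $n$ polynomially bounded in $\ell$, under a complexity assumption that we also prove necessary. Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:linear} collects the guarantees of linear contracts.

In Section~\ref{sec:alg}, we show that tractable contracts can beat linear ones by an unbounded factor in the worst case. We give a randomized polynomial-time algorithm with loss
\[
O\!\left(\frac{n\ell}{\log(n\ell)}\right)
\]
on every instance (Theorem~\ref{thm:alg}). The main obstacle is that a contract tailored to a few types can make the principal lose money on all the others.

In Section~\ref{sec:hard}, we prove the lower bounds. The first two hold for every constant $n\ge2$, and more generally for every efficiently computable, polynomially bounded $n=n(\ell)\ge 2$.
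\begin{itemize}
\item For every $\epsilon>0$, a loss $n\ell^{1-\epsilon}$ is \NP-hard to achieve (Theorem~\ref{thm:np}). This gains a factor $n$ over the bound of \citet{cmg21}. The case $n=2$ answers their open question negatively. The proof does not use the PCP theorem.
\item The loss $n\ell/\log\ell$ can be improved by a computable unbounded factor in randomized polynomial time if and only if \WP{} has randomized fixed-parameter algorithms (Theorem~\ref{thm:wp}). Barring this collapse, our algorithm is optimal up to constant factors.
\item With two actions, it is \NP-hard to obtain utility $\OPT/\rho-c_\epsilon\exp(-(1+\epsilon)\rho)$, for all constants $\rho\ge1$ and $\epsilon>0$, where $c_\epsilon>0$ depends only on $\epsilon$ (Theorem~\ref{thm:bi}). Linear contracts obtain $\OPT/\rho-\exp(-\rho)/\rho$. Thus, the bi-approximation hardness of \citet[Theorem~7]{cmg21} holds with two actions and with the optimal constant in the exponent.
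\end{itemize}
All three results concern the general model of \citet{cmg21}, in which costs may depend on the type.

\subsection{Related Works}

\citet{drt19} show that, with a single type, the worst-case loss of linear contracts is $n$. The two works closest to ours are those of \citet{cmg21}, discussed above, and \citet{gsw21}. The latter prove \textsf{APX}-hardness with five actions. They also show that the loss of linear contracts drops to $\Theta(n\log\ell)$ when equally likely types share the same costs. Both papers give exact polynomial-time algorithms for a constant number of types or outcomes.

Later works study related models. \citet{cmg22} rule out constant-factor approximations for menus of deterministic contracts, unless $\mathsf{P}=\NP$, and they compute almost-optimal menus of randomized contracts. \citet{adt21} study types given by a single cost parameter. \citet{cclxz25} transfer the $\ell^{1-\epsilon}$ hardness to that model, and \citet{bcc25} give an additive approximation scheme for it. In our paper, the output is always one deterministic contract. Only the algorithm that finds it is randomized.

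\paragraph{Note on Techniques}
Several of our tools have known origins. The breakpoint analysis of linear contracts and geometric ``equal-revenue'' instances come from \citet{drt19}, \citet{gsw21}, and \citet{cmg21}. Repairing approximate incentives by moving a contract towards the reward vector is due to \citet{drt20}. Trying geometrically spaced prices is standard in pricing (see, \emph{e.g.}, \citealp{ghkkkm05}). Exhaustive search over sets of logarithmic size is a classical way of gaining a logarithmic factor \citep{h00}. Our leave-one-out analysis follows the sampling arguments of \citet{c95} and \citet{gw01}. Monotone circuits and \WP{} are used for inapproximability by \citet{ar08} and, together with error-correcting codes, by \citet{egg08}. The set system in Theorem~\ref{thm:bi} is a simple variant of the biased long-code constructions of \citet{ds05} and \citet{dgkr05}. We do not use the Exponential Time Hypothesis, whose refutation was announced in 2026 (see \citealp{mit26}).

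\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$ and $t^+=\max\{t,0\}$. All input numbers are rationals encoded in binary.

\subsection{The Bayesian Principal-Agent Problem}

An instance has a set $\Theta$ of $\ell$ types, a set $A$ of $n$ actions, and a set $\Omega$ of $m$ outcomes. Type $\theta$ occurs with probability $\mu_\theta$. For this type, action $a$ has cost $c_{\theta,a}\in[0,1]$ and produces outcome $\omega$ with probability $F_{\theta,a,\omega}$. Some action has cost zero for all types. Outcome $\omega$ gives the principal a reward $r_\omega\in[0,1]$. We call $e=(\theta,a)$ a \emph{pair}, and we let $\nu\coloneqq n\ell$ be the number of pairs.

\subsection{Contracts}

A contract is a vector of payments $p\in\mathbb{R}^m_{\ge0}$. An action is \emph{incentive compatible} (IC) for a type if it maximizes expected payment minus cost. Each type plays an IC action, with ties broken in favor of the principal, who receives the reward minus the payment.

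We describe a contract by the part $x\coloneqq r-p$ that the principal keeps. The set of contracts is then $X\coloneqq\{x\in\mathbb{R}^m:x\le r\}$. The linear contracts are the points $tr$ with $t\in[0,1]$. For a pair $e=(\theta,a)$, define its \emph{value} and its \emph{price} by
\[
w_e\coloneqq\mu_\theta\Big(\sum_{\omega}F_{\theta,a,\omega}\,r_\omega-c_{\theta,a}\Big),
\qquad
g_e(x)\coloneqq\mu_\theta\sum_\omega F_{\theta,a,\omega}\,x_\omega .
\]
Both can be negative. If type $\theta$ plays $a$, the utilities of the agent and of the principal, weighted by $\mu_\theta$, are $w_e-g_e(x)$ and $g_e(x)$. Let
\[
u_\theta(x)\coloneqq\max_{a\in A}\{w_{\theta,a}-g_{\theta,a}(x)\},\qquad u(x)\coloneqq\sum_\theta u_\theta(x).
\]
These functions are convex and piecewise linear. Because of the zero-cost action, they are non-negative on $X$ and vanish at $r$.

The principal's expected utility $U(x)$ is the sum of the prices of the pairs played at $x$. We let $x^*$ be an optimal contract, $\OPT\coloneqq U(x^*)$, and $\LIN\coloneqq\max_{t\in[0,1]}U(tr)$. A best linear contract is found in polynomial time by checking the endpoints and breakpoints of $t\mapsto u(tr)$.

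The optimal welfare is $W\coloneqq u(0)$. Every pair has $w_e\le W$, and every contract has $U(x)+u(x)\le W$. Since $U(0)=0$, we get
\begin{equation}\label{eq:basic}
0\le\LIN\le\OPT\le W,\qquad u(x^*)\le W .
\end{equation}

\subsection{Approximation Guarantees and Complexity Assumptions}

A contract $x$ has \emph{loss} at most $\rho$ if $U(x)\ge\OPT/\rho$. It is a \emph{$(\rho,\Delta)$-bi-approximation} if $U(x)\ge\OPT/\rho-\Delta$. A randomized algorithm has loss $\rho$ if its output has loss at most $\rho$ with probability at least $2/3$. An integer function $n(\ell)\ge2$ is \emph{admissible} if both its value and the time needed to compute it are bounded by a polynomial in $\ell$.

\begin{definition}[\LCS]
The input is an integer $k\ge1$ and a Boolean circuit $C$ of size $|C|\ge2$ with at most $k\lceil\log_2|C|\rceil$ inputs. The task is to decide whether $C$ is satisfiable.
\end{definition}

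An algorithm for this problem is \emph{fixed-parameter} if it runs in time $f(k)\,|C|^{O(1)}$ for a computable $f$. A randomized one may err with probability $1/3$. With parameter $k$, the problem is complete for \WP{} \citep{adf95,fg06}. Hence, it has a (randomized) fixed-parameter algorithm if and only if every problem in \WP{} has one. The class \WP{} contains $\mathsf{W[1]}$, so $\FPT\ne\WP$ follows from the usual assumption $\FPT\neq\mathsf{W[1]}$.

\section{Linear versus Optimal Contracts}\label{sec:linear}

We begin with two elementary lemmas. Both say that the principal earns money wherever the agent's utility falls.

\begin{lemma}\label{lem:scale}
For all $x\in X$ and $t\ge0$, we have $u(tx)\ge u(x)+(1-t)U(x)$. In particular, $U(x/2)\ge u(x/2)-u(x)$.
\end{lemma}
\begin{proof}
If type $\theta$ plays the pair $e$ at $x$, then $u_\theta(tx)\ge w_e-tg_e(x)=u_\theta(x)+(1-t)g_e(x)$. Summing over types gives the first claim. For the second, apply the first to $x/2\in X$ with $t=2$.
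\end{proof}

\begin{lemma}\label{lem:break}
Let $x,y\in\mathbb{R}^m$ and $T>0$. For each pair $e$, let
\[
\pi_e(x,y,T)\coloneqq\max\big(\{0\}\cup\{t\,g_e(y): t\in[0,T],\ e\text{ is IC at }x+ty\}\big).
\]
Then $u(x)-u(x+Ty)\le\sum_e\pi_e(x,y,T)$.
\end{lemma}
\begin{proof}
The function $t\mapsto u_\theta(x+ty)$ is an upper envelope of affine functions. Thus, $[0,T]$ splits into closed intervals, each associated with a different pair of type $\theta$ that is IC throughout the interval. On the interval $[t',t'']$ of pair $e$, the function falls by $(t''-t')g_e(y)\le (t''g_e(y))^+\le\pi_e(x,y,T)$. Sum over intervals and types.
\end{proof}

The next proposition is our benchmark. Its first part is known \citep{drt19,gsw21}. Its second part is a continuous version of the argument of \citet[Theorem~3]{cmg21}.

\begin{proposition}\label{prop:linear}
In every instance, $\LIN\ge W/\nu$. Moreover, for every $\rho\ge1$, a best linear contract is a $(\rho,\exp(-\rho)/\rho)$-bi-approximation.
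\end{proposition}
\begin{proof}
All prices are non-negative under a linear contract, so $\pi_e(0,r,1)\le\LIN$ for every $e$. By Lemma~\ref{lem:break}, $W=u(0)-u(r)\le\nu\LIN$.

Outside the breakpoints, $-\frac{d}{dt}u(tr)$ is the expected reward under the contract $tr$. It is therefore at most $1$, and it equals $U(tr)/t\le\LIN/t$. We integrate the first bound on $[0,\exp(-\rho)]$ and the second on $[\exp(-\rho),1]$. This gives $\OPT\le W\le\exp(-\rho)+\rho\LIN$.
\end{proof}

\section{Linear versus Tractable Contracts}\label{sec:alg}

The bound $\LIN\ge W/\nu$ uses just one of $\nu$ breakpoints. In this section, we show how to gain a factor of order $k$ over it in time exponential only in $k$.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that, given any instance and $k\in[\nu]$, runs in time $2^k$ times a polynomial in the input size and returns a contract whose utility $\ALG$ satisfies
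\[
\OPT\le\Big(\frac{2n\ell}{k}+8\log_2(n\ell)+11\Big)\,\E[\ALG].
\]
In particular, a loss $O(n\ell/\log(n\ell))$ is achievable in randomized polynomial time.
\end{theorem}

\subsection{The Algorithm}

Let $\tau$ be the largest power of $2$ with $\tau\le1/(16\nu^4)$, and set
\[
H\coloneqq2\log_2(1/\tau)\le 8\log_2\nu+10,\qquad Q\coloneqq\{x\in X:u(x)\le W\}.
\]
The polyhedron $Q$ contains $0$ and, by \eqref{eq:basic}, also $x^*$. For a set $S$ of pairs, let $y(S)$ be an optimal solution of
\begin{equation}\label{lp:one}
\min\ u(x)\quad\text{s.t.}\quad x\in X,\qquad g_e(x)\le W/\tau\quad\forall e\in S.
\end{equation}
Since $0$ is feasible, $y(S)\in Q$. If the pairs in $S$ have distinct types, let $z(S)$ be an optimal solution of
\begin{equation}\label{lp:two}
\max\ \sum_{e=(\theta,a)\in S}\Big(w_e-\tfrac12g_e(x)-u_\theta(x)\Big)\quad\text{s.t.}\quad x\in2\tau Q .
\end{equation}
Both problems can be written as feasible linear programs of polynomial size. The first is bounded because $u\ge0$ on $X$. The second is bounded because each summand is at most $(w_e-u_\theta(x))/2\le w_e/2$. We use a fixed deterministic solver, so that $y(S)$ and $z(S)$ depend only on the set $S$.

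The algorithm draws $k$ pairs $e_1,\dots,e_k$ independently and uniformly from $\Theta\times A$. It returns the best of the following contracts:
\begin{enumerate}
\item a best linear contract;
\item $2^{-j}y(S)$, for all $S\subseteq\{e_1,\dots,e_k\}$ and $j\in[H]$;
\item $z(S)/2$, for all $S\subseteq\{e_1,\dots,e_k\}$ whose pairs have distinct types.
\end{enumerate}
The running time is as claimed, and $\LIN\le\ALG\le\OPT$.

\paragraph{Overview}
For a suitable $S$, the optimal contract is feasible in \eqref{lp:one}, so $u$ falls by at least $\OPT$ on the way from $0$ to $y(S)$. If much of this fall happens during the last $H$ doublings, a candidate of the second kind is good. Otherwise, it happens at scales so small that no sampled constraint notices it. By symmetry, each sampled pair then has, on average, a direction that earns about $\OPT/\nu$ from it without disturbing the others. The gains of these $k$ directions add up, and Program~\eqref{lp:two} collects them. Since the scale is small, the losses on the remaining types are negligible.

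\subsection{Analysis}

If $x\in Q$, then $w_e-g_e(x)\le u(x)\le W$ for every pair $e$. Hence, for $s\ge0$,
\begin{equation}\label{eq:neg}
-g_e(x)\le s\,(W-w_e)\qquad\forall x\in sQ .
\end{equation}
Since $Q$ is convex and contains $0$, we have $sQ+s'Q=(s+s')Q$, and $sQ\subseteq s'Q$ whenever $0\le s\le s'$. The next lemma says that adding a small multiple of a point of $Q$ barely helps the agent.

\begin{lemma}\label{lem:mono}
Let $s,s'\ge0$ with $s+s'\le1$, and let $x\in sQ$ and $x'\in s'Q$. Then $u_\theta(x+x')\le u_\theta(x)+(s+s')W$ for every type $\theta$.
\end{lemma}
\begin{proof}
Let $e$ be IC for $\theta$ at $x+x'$. If $w_e\ge0$, then \eqref{eq:neg} gives $u_\theta(x+x')\le u_\theta(x)-g_e(x')\le u_\theta(x)+s'W$. If $w_e<0$, then \eqref{eq:neg} gives $u_\theta(x+x')\le w_e+(s+s')(W-w_e)\le(s+s')W$, and we conclude by $u_\theta(x)\ge0$.
\end{proof}

The following objects are used only in the analysis. Let $\delta\coloneqq2\tau W$ and $x^\circ\coloneqq\tau x^*$. Call a pair $e$ \emph{cheap} if $g_e(x^*)\le W/\tau$. For $i\in[k]$, let
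\[
S_i\coloneqq\{e_j: j\ne i,\ e_j\text{ is cheap}\},\qquad y_i\coloneqq y(S_i),\qquad \pi_i\coloneqq\pi_{e_i}(x^\circ,y_i,\tau^2).
\]
The next two lemmas hold for every realization of the sample.

\begin{lemma}\label{lem:first}
For every $i\in[k]$, we have $\sum_e\pi_e(x^\circ,y_i,\tau^2)\ge\OPT-H\cdot\ALG-2\nu\delta$.
\end{lemma}
\begin{proof}
The point $x^*$ is feasible in \eqref{lp:one} for $S_i$, so $u(y_i)\le u(x^*)$. By Lemma~\ref{lem:scale} and \eqref{eq:basic},
\[
u(x^\circ)\ge u(x^*)+(1-\tau)\OPT\ge u(y_i)+\OPT-\delta .
\]
Since $2^{-H}=\tau^2$, Lemma~\ref{lem:scale} and a telescoping sum give
\[
u(\tau^2y_i)-u(y_i)\le\sum_{j\in[H]}U(2^{-j}y_i)\le H\cdot\ALG .
\]
Lemma~\ref{lem:mono} gives $u(x^\circ+\tau^2y_i)\le u(\tau^2y_i)+\ell\delta$. Together, the three inequalities yield
\[
u(x^\circ)-u(x^\circ+\tau^2y_i)\ge\OPT-H\cdot\ALG-(\ell+1)\delta .
\]
The claim follows from Lemma~\ref{lem:break} and $\ell+1\le2\nu$.
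\end{proof}

\begin{lemma}\label{lem:second}
We have $\sum_{i\in[k]}\pi_i\le2\ALG+6\nu^2\delta$.
\end{lemma}
\begin{proof}
Let $G\coloneqq\{i\in[k]:\pi_i>\delta\}$, and let $\theta_i$ be the type of $e_i$. For $i\in G$, choose $t_i\in[0,\tau^2]$ such that $\pi_i=t_ig_{e_i}(y_i)$ and $e_i$ is IC at $z_i\coloneqq x^\circ+t_iy_i$.

\paragraph{First Step}
We show that the directions $y_i$ do not interfere. Let $i\in G$. Since $z_i\in(\tau+\tau^2)Q\subseteq X$,
\begin{equation}\label{eq:ic}
0\le u_{\theta_i}(z_i)=w_{e_i}-g_{e_i}(x^\circ)-\pi_i .
\end{equation}
Thus, $\tau g_{e_i}(x^*)\le w_{e_i}\le W$, so $e_i$ is cheap. It follows that $e_i\in S_j$ for all $j\ne i$. The constraints of \eqref{lp:one} then give
\begin{equation}\label{eq:cross}
t_j\,g_{e_i}(y_j)\le\tau^2\cdot W/\tau=\delta/2\qquad\text{for all distinct } i,j\in G.
\end{equation}
Moreover, $w_{e_i}\ge0$. Otherwise, \eqref{eq:neg} and \eqref{eq:ic} would give $\pi_i\le w_{e_i}+\tau(W-w_{e_i})\le\tau W\le\delta$. Hence, \eqref{eq:neg} gives $g_{e_i}(x^\circ)\ge-\delta/2$, and so
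\begin{equation}\label{eq:own}
g_{e_i}(z_i)\ge\pi_i-\delta/2 .
\end{equation}

The types $\theta_i$ with $i\in G$ are distinct. Indeed, suppose that $\theta_i=\theta_j$ for distinct $i,j\in G$. Since $e_i$ is IC at $z_i$, inequality \eqref{eq:cross} implies
\[
w_{e_i}-g_{e_i}(x^\circ)-\pi_i\ \ge\ w_{e_j}-g_{e_j}(x^\circ)-\delta/2 .
\]
Adding the same inequality with $i$ and $j$ exchanged yields $\pi_i+\pi_j\le\delta$, a contradiction.

\paragraph{Second Step}
We build a good solution of \eqref{lp:two} for $S\coloneqq\{e_i:i\in G\}$. Let $z\coloneqq x^\circ+\sum_{i\in G}t_iy_i$. Since $\tau+k\tau^2\le2\tau$, we have $z\in2\tau Q$. For $i\in G$, we apply Lemma~\ref{lem:mono} to $z_i$ and $z-z_i$, and we use \eqref{eq:cross}. This gives
\[
u_{\theta_i}(z)\le w_{e_i}-g_{e_i}(z_i)+\delta,\qquad g_{e_i}(z)\le g_{e_i}(z_i)+k\delta/2 .
\]
Together with \eqref{eq:own}, these imply
\[
w_{e_i}-\tfrac12g_{e_i}(z)-u_{\theta_i}(z)\ \ge\ \tfrac12g_{e_i}(z_i)-\tfrac{k+4}{4}\delta\ \ge\ \tfrac12\pi_i-\tfrac{k+5}{4}\delta .
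\]
So the optimal value of \eqref{lp:two} is at least $\frac12\sum_{i\in G}\pi_i-\frac{k(k+5)}4\delta$.

\paragraph{Third Step}
Let $\hat z\coloneqq z(S)$. By Lemma~\ref{lem:scale},
\[
\ALG\ge U(\hat z/2)\ge\sum_\theta\big(u_\theta(\hat z/2)-u_\theta(\hat z)\big).
\]
If $\theta$ is the type of some $e\in S$, its term is at least $w_e-\frac12g_e(\hat z)-u_\theta(\hat z)$. Every other term is at least $-\delta$, by Lemma~\ref{lem:mono} with $x=x'=\hat z/2\in\tau Q$. Thus, $\ALG$ is at least the optimal value of \eqref{lp:two} minus $\ell\delta$. Since $\pi_i\le\delta$ for $i\notin G$, and $k,\ell\le\nu$, we obtain
\[
\sum_{i\in[k]}\pi_i\le2\ALG+\Big(\frac{k(k+5)}2+2\ell+k\Big)\delta\le2\ALG+6\nu^2\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The vector $y_i$ depends only on the pairs $e_j$ with $j\neq i$, while $e_i$ is uniform and independent of them. Hence, $\E[\pi_i]=\frac1\nu\E\big[\sum_e\pi_e(x^\circ,y_i,\tau^2)\big]$. By Lemmas~\ref{lem:first} and~\ref{lem:second},
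\[
\frac k\nu\big(\OPT-H\,\E[\ALG]-2\nu\delta\big)\le\sum_{i\in[k]}\E[\pi_i]\le2\,\E[\ALG]+6\nu^2\delta .
\]
Rearranging gives $\OPT\le(2\nu/k+H)\,\E[\ALG]+8\nu^3\delta$. By the choice of $\tau$ and Proposition~\ref{prop:linear},
\[
8\nu^3\delta=16\nu^3\tau W\le W/\nu\le\LIN\le\ALG .
\]
This proves the bound in expectation.

Let $\rho_k$ be the factor in the statement. Since $0\le\ALG\le\OPT$, a run achieves $\ALG\ge\OPT/(2\rho_k)$ with probability at least $1/(2\rho_k)$. The best of $O(\rho_k)=O(\nu)$ independent runs therefore has loss $2\rho_k$. Taking $k=\max\{1,\lceil\log_2\nu\rceil\}$ proves the last claim.
\end{proof}

For constant $k$, one can also try all $\nu^k$ samples. Thus, even deterministic polynomial-time algorithms improve on the loss $\Theta(n\ell)$ by any desired constant factor, once $n\ell$ is large.

\section{The Limits of Tractable Contracts}\label{sec:hard}

All our lower bounds come from one construction, given in Section~\ref{sec:gadget}. We apply it to multiplicative approximations in Section~\ref{sec:mult} and to bi-approximations in Section~\ref{sec:bi}.

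\subsection{From Linear Inequalities to Contracts}\label{sec:gadget}

Let $\Omega$ be a set of outcomes with rewards in $\{0,1\}$, including two zero-reward outcomes $\omega_0$ and $\bar\omega$. A \emph{form} is a function
\[
f(x)=\sum_{\omega\ne\omega_0}f_\omega\,(x_\omega-x_{\omega_0})
\]
with rational coefficients. It is \emph{positive} if $f_\omega\ge0$ for all $\omega$, in which case we let $\|f\|\coloneqq\sum_\omega f_\omega$. A positive form can take negative values. We single out the form
\[
q(x)\coloneqq x_{\omega_0}-x_{\bar\omega}=p_{\bar\omega}-p_{\omega_0}.
\]
Notice that $-q$ is positive, and that $q$ vanishes on linear contracts.

\begin{definition}\label{def:system}
A \emph{system} on $\Omega$ consists of rationals $\kappa,\gamma\in(0,1)$, an integer $L\ge1$, and two finite sets with strictly positive rational weights $b$:
\begin{itemize}
\item a set $V$ of \emph{switches} of total weight $1$, where each $v\in V$ has a form $\beta_v$ such that $\beta_v+q$ is positive and $\beta_v(r)\ge1$;
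\item a set $\mathcal{E}$ of \emph{tests}, where each $E\in\mathcal{E}$ has a non-zero positive form $f_E$.
\end{itemize}
At a point $x$ with $q(x)>0$, switch $v$ is \emph{open} if $\beta_v(x)<q(x)/L$, and test $E$ is \emph{violated} if $f_E(x)<-q(x)/L$.

The system is \emph{good} if there is $x\in X$ with $x_{\omega_0}=0$ and $q(x)=1$ at which all forms $\beta_v$ and $f_E$ are non-negative, and the switches with $\beta_v(x)=0$ have total weight at least $\kappa+\gamma$.

It is \emph{bad} if, at every $x\in X$ with $q(x)>0$, the weight of the open switches minus the weight of the violated tests is at most $\kappa$.
\end{definition}

Each $\beta_v=(\beta_v+q)-q$ is positive. We let $B\coloneqq\sum_vb_v\|\beta_v\|+\sum_Eb_E\|f_E\|\ge1$.

\begin{lemma}\label{lem:gadget}
Take a system, integers $n\ge2$ and $D\ge1$, and a rational $\lambda>1$. Let $M\coloneqq D(n-1)$ and $\Lambda\coloneqq\lambda/(\lambda-1)$. In time polynomial in $M$ and in the encoding length of the data, one can construct an instance with $n$ actions and $|V|D+|\mathcal{E}|+1$ types, and a number $0<Z\le(L+1)B(\Lambda\lambda^M+M)$, such that:
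\begin{enumerate}
\item if the system is good, then $\OPT\ge\gamma M/Z$;
\item if the system is bad, then $\OPT\le\Lambda/Z$;
\item in all cases, $\LIN\le\Lambda/Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first explain how forms define types. We describe an action by a couple $(f,w)$, where $f$ is a positive form and $0\le w\le f(r)$. The \emph{mass} $m_\theta$ of a type is the largest $\|f\|$ among its actions. We let $Z\coloneqq\sum_\theta m_\theta$ and $\mu_\theta\coloneqq m_\theta/Z$. Action $(f,w)$ produces each $\omega\ne\omega_0$ with probability $f_\omega/m_\theta$, and $\omega_0$ with the remaining probability. Its cost is $(f(r)-w)/m_\theta\in[0,1]$.

This action has value $w/Z$ and price $(f(x)-m_\theta p_{\omega_0})/Z$. Therefore, the type plays an action maximizing $w-f(x)$, and its \emph{contribution} to $Z\cdot U(x)$ is
\begin{equation}\label{eq:contrib}
f(x)-m_\theta\,p_{\omega_0}\le f(x).
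\end{equation}

\paragraph{Construction}
For $v\in V$ and $i\in[M]$, define the \emph{rung}
\[
\phi_{v,i}\coloneqq\sigma_i\beta_v+q,\qquad\text{where }\sigma_i\coloneqq(L+1)\lambda^i-L\ge1 .
\]
The form $\phi_{v,i}=(\sigma_i-1)\beta_v+(\beta_v+q)$ is positive, and $\phi_{v,i}(r)\ge1$. There are three kinds of types.
\begin{itemize}
\item \emph{Ladder types.} Split $[M]$ into $D$ intervals of length $n-1$. There is one type for each switch $v$ and each interval. For $j=0,\dots,n-1$, it has the action $(b_v\sum_i\phi_{v,i},\,b_vj)$, where $i$ ranges over the first $j$ indices of the interval. We say that this action \emph{buys} those rungs.
\item \emph{Test types.} For each test $E$, there is a type with actions $(0,0)$ and $(LMb_Ef_E,\,0)$.
\item \emph{The fee type.} It has the single action $(-\kappa Mq,\,0)$, which always produces $\bar\omega$.
\end{itemize}
The first action of every type has cost zero. We add copies of it until the type has $n$ actions. Since $\|\phi_{v,i}\|\le\sigma_i\|\beta_v\|$ and $\sum_i\sigma_i\le(L+1)\Lambda\lambda^M$, the ladder types have total mass at most $(L+1)B\Lambda\lambda^M$. The other types have total mass at most $LMB+M$. This gives the bound on $Z$.

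\paragraph{Overview}
The term $\sigma_i\beta_v$ grows geometrically in $i$, so it earns significant utility from only a few rungs. The term $q$ earns the same amount from all $M$ rungs, but only when the switch is open. To use this term, the principal must pay a fee and a penalty for each violated test, both proportional to $q$. In a bad system, these charges cancel the gain.

\paragraph{Completeness}
Let $x$ witness that the system is good. Since $p_{\omega_0}=0$, equality holds in \eqref{eq:contrib}. If $\beta_v(x)=0$, then $\phi_{v,i}(x)=1$ for all $i$. The ladder types of $v$ are then indifferent among their actions, so they buy all the rungs and contribute $b_vM$. If $\beta_v(x)>0$, then $\phi_{v,i}(x)>1$ for all $i$, so they buy nothing and contribute $0$. Test types contribute $0$ because $f_E(x)\ge0$. The fee type contributes $-\kappa M$. The total is at least $\gamma M$.

\paragraph{Soundness}
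Fix any contract $x$, and evaluate all forms at $x$. We bound the total contribution of the ladder types of a switch $v$. By \eqref{eq:contrib}, it is at most $b_v$ times the sum of $\phi_{v,i}$ over the rungs that they buy.

If $\beta_v\le0$, then $\phi_{v,i}\le q$ for all $i$, so this sum is at most $Mq^+$. In this case, $v$ is open whenever $q>0$.

Suppose that $\beta_v>0$ and that some rung is bought. Let $j$ be the largest index of a bought rung. Then $\phi_{v,j}\le1$, since otherwise the type that buys it would prefer to stop one rung earlier. Let $d\coloneqq q-L\beta_v$, so that $\phi_{v,i}=(L+1)\lambda^i\beta_v+d$. For $i\le j$,
\[
\phi_{v,i}=\lambda^{i-j}\phi_{v,j}+(1-\lambda^{i-j})\,d\le\lambda^{i-j}+d^+ .
\]
So the sum is at most $\Lambda+Md^+$. Here, $d^+\le q^+$, and $d>0$ only if $q>0$ and $v$ is open.

In all cases, the ladder types of $v$ contribute at most $b_v(\Lambda+Mq)$ if $q>0$ and $v$ is open, and at most $b_v\Lambda$ otherwise.

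A test type contributes at most $\min\{0,LMb_Ef_E\}$, which is at most $-Mb_Eq$ if the test is violated. The fee type contributes $-\kappa Mp_{\bar\omega}\le-\kappa Mq^+$. Thus, $Z\cdot U(x)\le\Lambda$ whenever $q\le0$, which proves the third claim. If $q>0$, then
\[
Z\cdot U(x)\le\Lambda+Mq\Big(\sum_{v\text{ open}}b_v-\sum_{E\text{ violated}}b_E-\kappa\Big).
\]
In a bad system, this is at most $\Lambda$.
\end{proof}

\subsection{The Limits of Multiplicative Approximations}\label{sec:mult}

The gap in Lemma~\ref{lem:gadget} is of order $\gamma n\ell/|V|$. Thus, we want to encode a hard problem with as few switches as possible. In the next reduction, their number is proportional to the number of inputs of a circuit, whatever its size.

\begin{lemma}\label{lem:circuit}
There is an absolute constant $c\ge1$ with the following property. Take integers $k,h\ge1$, a Boolean circuit $C$ with $kh$ inputs, and integers $n\ge2$ and $\ell\ge c(|C|+kh2^h)$. In time polynomial in $n\ell$, one can construct an instance with $n$ actions and $\ell$ types, and a number $\zeta>0$, such that:
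\begin{itemize}
\item if $C$ is satisfiable, then $\OPT\ge\dfrac{n\ell}{800k^2h}\,\zeta$;
\item otherwise, $\OPT\le\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
We first turn $C$ into a monotone circuit with a gap. Choose a code $\mathrm{Enc}:\{0,1\}^h\to\{0,1\}^{5h}$ whose words have pairwise distances greater than $h$. A Hamming ball of radius $h$ has at most $5^h\exp(h)<16^h$ points, so the greedy algorithm finds such a code in time $2^{O(h)}$.

Split the inputs of $C$ into $k$ blocks of $h$ bits. The monotone circuit $\Gamma$ has input set $V\coloneqq[k]\times[5h]\times\{0,1\}$, of size $N\coloneqq10kh$. For $i\in[k]$ and $\alpha\in\{0,1\}^h$, let
\[
T_{i,\alpha}\coloneqq\{(i,j,\mathrm{Enc}(\alpha)_j):j\in[5h]\}\subseteq V .
\]
The circuit $\Gamma$ computes the conjunction $a_{i,\alpha}$ of the inputs in each set $T_{i,\alpha}$. Next, push all negations of $C$ to its inputs. Replace each literal on a variable of block $i$ with the disjunction of the $a_{i,\alpha}$ such that $\alpha$ satisfies the literal. The output of $\Gamma$ is the conjunction of the resulting circuit with $\bigwedge_i\bigvee_\alpha a_{i,\alpha}$.

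If $(\alpha_1,\dots,\alpha_k)$ satisfies $C$, then $\Gamma$ accepts the set of true inputs $\bigcup_iT_{i,\alpha_i}$, which has size $N/2$. Now suppose that $C$ is unsatisfiable. An accepted set contains some $T_{i,\alpha}$ for every block $i$. It cannot contain exactly one for every block, as these would define a satisfying assignment. The union of two such sets of the same block has more than $6h$ elements. Hence, every accepted set has more than $N/2+h$ elements.

We implement $\Gamma$ with AND and OR gates, each having two distinct predecessors. It has $J=O(|C|+kh2^h)$ nodes, including the inputs. We number them from $1$ to $J$ in topological order, and we let $o$ be the output node.

\paragraph{Construction}
Besides $\omega_0$ and $\bar\omega$, there is an outcome $\omega_\star$ with reward $1$, and an outcome $\omega_j$ with reward $0$ for each $j\in[J]$. Define the forms
\[
y_j\coloneqq x_{\omega_0}-x_{\omega_j},\qquad
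z\coloneqq(J+1)(x_{\omega_\star}-x_{\omega_0})-q-\sum_{j\in[J]}y_j .
\]
The switches are the inputs $v\in V$, with $b_v\coloneqq1/N$ and $\beta_v\coloneqq2z+y_v$. Every test has weight $1$, and the forms of the tests are:
\begin{itemize}
\item $z$ and $z+y_o-q$;
\item $z+y_v$, for each input $v$;
\item $z+y_i-y_j$ and $z+y_{i'}-y_j$, for each AND gate $j$ with predecessors $i,i'$;
\item $z+y_i+y_{i'}-y_j$, for each OR gate $j$ with predecessors $i,i'$.
\end{itemize}
The form $z$ has coefficient $1$ on $\bar\omega$ and on each $\omega_j$. Hence, all the test forms and all the forms $\beta_v+q$ are positive. Also, $\beta_v(r)=2(J+1)\ge1$. We set $L\coloneqq3^{J+1}$, $\gamma\coloneqq h/N=1/(10k)$, and $\kappa\coloneqq1/2-\gamma$.

\paragraph{Completeness}
If $C$ is satisfiable, take an accepted assignment of $\Gamma$ with $N/2$ true inputs. Let $p_{\omega_j}\in\{0,1\}$ be the value of node $j$, and let $p_{\omega_0}=0$ and $p_{\bar\omega}=1$. Finally, let $x_{\omega_\star}=(1+\sum_jp_{\omega_j})/(J+1)\le1$. Then $q=1$, $z=0$, and $y_j$ is the value of node $j$. All test and switch forms are non-negative, and $\beta_v=0$ for the $N/2$ false inputs. So the system is good.

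\paragraph{Soundness}
Suppose that $C$ is unsatisfiable. Fix $x$ with $q>0$, and let $\xi\coloneqq q/L$. If some test is violated or no switch is open, the difference of weights in Definition~\ref{def:system} is at most $0\le\kappa$. So assume that every test form is at least $-\xi$ and that some switch is open. Then $z\ge-\xi$, and every open switch $v$ gives
\[
z=\beta_v-(z+y_v)\le2\xi,\qquad y_v=\beta_v-2z\le3\xi .
\]
Set the open inputs to false and all other inputs to true. We claim that every false node $j$ has $y_j\le3^j\xi$. We have just shown this for inputs. A false gate has index $j\ge2$. At least one of its predecessors is false if it is an AND gate, and both are false if it is an OR gate. By induction, the corresponding test gives
\[
y_j\le2\cdot3^{j-1}\xi+z+\xi\le(2\cdot3^{j-1}+3)\,\xi\le3^j\xi .
\]
If the output were false, we would get $q\le y_o+z+\xi\le(3^J+3)\xi<L\xi=q$. Thus, $\Gamma$ accepts, and fewer than $N/2-h$ switches are open. Their weight is less than $\kappa$, so the system is bad.

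\paragraph{Parameters}
Choose $c$ so that $\ell\ge10J$. There are at most $2J+2$ tests, and $10\le N\le J$. We apply Lemma~\ref{lem:gadget} with $\lambda=2$, hence $\Lambda=2$, and with
\[
D\coloneqq\lfloor(\ell-2J-3)/N\rfloor\ge\ell/(2N).
\]
The instance has at most $\ell$ types, and we reach exactly $\ell$ by splitting one type into identical copies. Let $\zeta\coloneqq2/Z$. The ratio between the two bounds on $\OPT$ is
\[
\frac{\gamma M}{2}=\frac{D(n-1)}{20k}\ge\frac{n\ell}{80kN}=\frac{n\ell}{800k^2h}.\qedhere
\]
\end{proof}

These instances always have $\LIN\le\zeta$. A fixed satisfiable circuit therefore recovers the $\Omega(n\ell)$ loss of linear contracts, for every $n\ge2$.

The utility of a given contract can be computed in polynomial time. Thus, any contract with loss strictly less than $n\ell/(800k^2h)$ reveals whether $C$ is satisfiable: we compare its utility with $\zeta$. We use this observation with two choices of $h$.

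\begin{theorem}\label{thm:np}
Let $n(\cdot)$ be admissible, for instance $n\equiv2$, and let $\epsilon>0$. On instances with $\ell$ types and $n=n(\ell)$ actions, it is \NP-hard to compute a contract with loss at most $n\ell^{1-\epsilon}$.
\end{theorem}
\begin{proof}
Let $C$ be any circuit, and let $k$ be its number of inputs. Apply Lemma~\ref{lem:circuit} with $h=1$ and a polynomially large $\ell\ge c(|C|+2k)$ such that $\ell^\epsilon>800k^2$. The construction takes polynomial time, and $n\ell^{1-\epsilon}<n\ell/(800k^2)$. So such a contract decides the satisfiability of $C$.
\end{proof}

Next, we show that Theorem~\ref{thm:alg} is tight, and that the assumption needed for this cannot be weakened. Notice that $\log(n\ell)=\Theta(\log\ell)$ when $n(\cdot)$ is admissible.

\begin{theorem}\label{thm:wp}
Let $n(\cdot)$ be admissible. The following statements are equivalent.
\begin{enumerate}
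\item[(i)] For some computable, non-decreasing, unbounded function $\iota:\mathbb{N}\to\mathbb{N}_{\ge1}$, there is a randomized polynomial-time algorithm with loss
\[
O\!\left(\frac{n\ell}{\iota(\ell)\log\ell}\right)
\]
on instances with $\ell\ge2$ types and $n=n(\ell)$ actions.
\item[(ii)] \LCS, and hence every problem in \WP, has a randomized fixed-parameter algorithm.
\end{enumerate}
Moreover, a deterministic algorithm as in (i) implies $\FPT=\WP$.
\end{theorem}

\begin{proof}
Assume (i), with loss at most $c'n\ell/(\iota(\ell)\log_2\ell)$ for an integer constant $c'$. Given an input $(C,k)$ of \LCS, let $h\coloneqq\lceil\log_2|C|\rceil$. Add unused inputs until there are exactly $kh$. Let $\ell_k$ be the least integer with $\iota(\ell_k)>800c'k^2$, which is computable from $k$. Apply Lemma~\ref{lem:circuit} with
\[
\ell\coloneqq\max\{\ell_k,\lceil c(|C|+kh2^h)\rceil\}.
\]
Since $\log_2\ell\ge h$, the loss is strictly less than $n\ell/(800k^2h)$. Thus, we decide whether $C$ is satisfiable, with error probability at most $1/3$. Once $\ell_k$ is known, the running time is a fixed polynomial in $\ell$, so this is a fixed-parameter algorithm. It is deterministic if the algorithm in (i) is.

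Conversely, assume (ii), with running time $f(k)|C|^{O(1)}$. Let $\iota(\ell)$ be the largest integer $j$ with $1\le j\le\log_2\ell$ such that $f(1),\dots,f(j)$ are at most $\ell$ and a fixed machine for $f$ computes each of them within $\ell$ steps. Let $\iota(\ell)=1$ if there is no such $j$. This function is non-decreasing, unbounded, and computable in time polynomial in $\ell$.

We simulate the algorithm of Theorem~\ref{thm:alg} with sample size $K\coloneqq\min\{\nu,\iota(\ell)\lceil\log_2\nu\rceil\}$, without enumerating the subsets of the sample. Fix the sample and a threshold. Given $S$, we can test in polynomial time whether one of its candidate contracts reaches the threshold. So we can build a polynomial-size circuit with $K$ inputs that accepts exactly those subsets. After padding it to size at least $\nu$, it is an instance of \LCS{} with parameter $\iota(\ell)$, which we can solve in randomized polynomial time. By fixing the input bits one at a time, we also find an accepted subset if there is one. Repetition makes the total error probability negligible.

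Since $\LIN\le\ALG\le\nu\LIN$, trying the thresholds $2^j\LIN$ for $0\le j\le\log_2\nu$, and keeping a best linear contract, yields utility at least $\ALG/2$. We repeat over $O(\nu)$ samples, as in Theorem~\ref{thm:alg}. The loss is $O(\nu/K+\log\nu)$. As $\iota(\ell)\le\log_2\nu$, this is $O(n\ell/(\iota(\ell)\log\ell))$.
\end{proof}

\subsection{The Limits of Bi-Approximations}\label{sec:bi}

The utilities in Lemma~\ref{lem:circuit} vanish as the circuit grows. To rule out a constant additive loss, we need systems in which $L$ and $B$ are bounded by constants. We obtain them from \textsf{LABEL-COVER}.

An instance of this problem has a bipartite graph whose left nodes all have the same degree, a set of labels $\Sigma$, and a map $\Pi_d:\Sigma\to\Sigma$ for each edge $d$. A labeling $\psi$ of the nodes satisfies the edge $d=(i,j)$, with $i$ on the left, if $\Pi_d(\psi(i))=\psi(j)$. We use the following result of \citet{almss98} and \citet{r98}. For every $s>0$ there is a constant-size $\Sigma$ for which it is \NP-hard to distinguish instances where some labeling satisfies all the edges from instances where every labeling satisfies at most a fraction $s$ of them.

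\begin{theorem}\label{thm:bi}
For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for every constant $\rho\ge1$, it is \NP-hard to compute a $\big(\rho,\,c_\epsilon\exp(-(1+\epsilon)\rho)\big)$-bi-approximation, even on instances with two actions.
\end{theorem}

\begin{proof}
Fix a rational $\eta\in(0,1/4)$ with $(1+3\eta)/(1-2\eta)\le1+\epsilon$. Let $h\coloneqq\lceil\ln(2/\eta)/\eta\rceil$. We reduce from \textsf{LABEL-COVER} with $s\coloneqq\eta^2/(8h^2)$.

Let $\mathcal{L}$ be the set of left nodes. Draw a uniform edge $d=(i,j)$, and then a uniform edge $d'=(i',j)$ among those incident to $j$. We write $\Pr[d,d']$ for the probability of this choice. The nodes $i$ and $i'$ are each uniform on $\mathcal{L}$, and they are independent and identically distributed given $j$.

\paragraph{Construction}
There is a switch $v=(i,Y)$ for each $i\in\mathcal{L}$ and $Y\subseteq\Sigma$. Its weight is $b_v\coloneqq\chi(Y)/|\mathcal{L}|$, where $\chi(Y)\coloneqq\eta^{|Y|}(1-\eta)^{|\Sigma|-|Y|}$. Each switch has its own outcome $\omega_v$ with reward $1$, and its form is
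\[
\beta_v\coloneqq2(x_{\omega_v}-x_{\omega_0})-q .
\]
For a family $\mathcal{F}$ of subsets of $\Sigma$, let $K(\mathcal{F})$ be the set of labels that belong to no member of $\mathcal{F}$. There is a test for each choice of edges $d=(i,j)$ and $d'=(i',j)$ and of non-empty families $\mathcal{F},\mathcal{F}'$ such that
\begin{equation}\label{eq:disjoint}
\Pi_d(K(\mathcal{F}))\cap\Pi_{d'}(K(\mathcal{F}'))=\emptyset .
\end{equation}
The test involves the set of switches $E\coloneqq(\{i\}\times\mathcal{F})\cup(\{i'\}\times\mathcal{F}')$. Its form and weight are
\[
f_E\coloneqq\sum_{v\in E}\beta_v-q,\qquad b_E\coloneqq8\eta^{-2}\Pr[d,d'] .
\]
We set $\kappa\coloneqq\eta$, $\gamma\coloneqq1-2\eta$, and $L\coloneqq2^{|\Sigma|+1}+1$. These data form a system. Since $|E|\le L-1$, a test is violated whenever all its switches are open: in that case, $f_E<(L-1)q/L-q=-q/L$.

We have $\|\beta_v\|=3$ and $\|f_E\|\le3L$, and the tests have total weight at most $8\eta^{-2}4^{2^{|\Sigma|}}$. Thus, $L$ and $B$ are bounded by constants that depend only on $\eta$.

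\paragraph{Completeness}
Let $\psi$ satisfy all the edges. The set $I\coloneqq\{(i,Y):\psi(i)\notin Y\}$ has weight $1-\eta=\kappa+\gamma$. No test has all its switches in $I$. Otherwise, we would have $\psi(i)\in K(\mathcal{F})$ and $\psi(i')\in K(\mathcal{F}')$, and $\psi(j)$ would belong to the intersection in \eqref{eq:disjoint}.

Pay $1$ on $\bar\omega$, pay $1/2$ on $\omega_v$ for $v\in I$, and pay $0$ elsewhere. Then $q=1$, while $\beta_v=0$ for $v\in I$ and $\beta_v=1$ for $v\notin I$. All test forms are non-negative, so the system is good.

\paragraph{Soundness}
Suppose that no labeling satisfies more than a fraction $s$ of the edges. Fix $x$ with $q>0$. We may assume that the open switches have weight greater than $\eta$, since otherwise there is nothing to prove.

Let $\mathcal{F}_i\coloneqq\{Y:(i,Y)\text{ is open}\}$ and $K_i\coloneqq K(\mathcal{F}_i)$. Call $i$ \emph{heavy} if $\sum_{Y\in\mathcal{F}_i}\chi(Y)\ge\eta/2$. At least a fraction $\eta/2$ of the left nodes are heavy. By Jensen's inequality, $i$ and $i'$ are both heavy with probability at least $\eta^2/4$. Every member of $\mathcal{F}_i$ is disjoint from $K_i$. So a heavy node has $(1-\eta)^{|K_i|}\ge\eta/2$, which implies $|K_i|\le h$.

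Let $P$ be the probability that $i$ and $i'$ are both heavy and that $\Pi_d(K_i)$ meets $\Pi_{d'}(K_{i'})$. Consider the following random labeling. Each left node $i$ takes a uniform label from $K_i$. Independently, each right node $j$ draws a uniform incident edge $d'=(i',j)$ and takes the image under $\Pi_{d'}$ of a uniform label from $K_{i'}$. Whenever the relevant set is empty, an arbitrary label is used. This labeling satisfies an expected fraction at least $P/h^2$ of the edges. Hence, $P\le h^2s=\eta^2/8$.

Thus, with probability at least $\eta^2/8$, the families $\mathcal{F}_i$ and $\mathcal{F}_{i'}$ are non-empty and satisfy \eqref{eq:disjoint}. They then define a test whose switches are all open. The violated tests therefore have total weight at least $1$, and the system is bad.

\paragraph{Parameters}
Apply Lemma~\ref{lem:gadget} with $n=2$, $\lambda=1+\eta$, and $D=M\coloneqq\lceil\rho(\Lambda+2)/\gamma\rceil$, where $\Lambda=(1+\eta)/\eta$. The reduction takes polynomial time. In the good case, a $(\rho,1/Z)$-bi-approximation has utility at least
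\[
\frac{\gamma M}{\rho Z}-\frac1Z\ge\frac{\Lambda+1}{Z}.
\]
In the bad case, no contract has utility above $\Lambda/Z$. So a $(\rho,1/Z)$-bi-approximation is \NP-hard to compute.

It remains to bound $Z$. We have $M\le\lambda^M/\eta\le\Lambda\lambda^M$, and $\eta M\le\rho(1+3\eta)/(1-2\eta)+\eta\le(1+\epsilon)\rho+1$. Therefore,
\[
Z\le2(L+1)B\Lambda\,\lambda^M\le2(L+1)B\Lambda\exp\big((1+\epsilon)\rho+1\big).
\]
The numbers $L$, $B$, and $\Lambda$ are bounded in terms of $\epsilon$ alone. Hence, $1/Z\ge c_\epsilon\exp(-(1+\epsilon)\rho)$ for some $c_\epsilon>0$.
\end{proof}

\section{Discussion}

Linear contracts are not worst-case optimal among tractable contracts: a randomized polynomial-time algorithm improves their multiplicative guarantee by a factor of order $\log(n\ell)$. For any admissible number of actions, no further computable unbounded improvement is possible, unless \WP{} has randomized fixed-parameter algorithms. For bi-approximations, linear contracts already achieve the best exponential rate, unless $\mathsf{P}=\NP$. Both limits hold even when the agent only chooses between working and not working.

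Three questions remain open. The first is whether the logarithmic gain can be obtained deterministically. The second is the best achievable loss when $n$ is superpolynomial in $\ell$. The third concerns types that share the same costs, where linear contracts perform much better and our lower bounds do not apply.

\begin{thebibliography}{99}

\bibitem[Abrahamson et~al.(1995)]{adf95}
K.~Abrahamson, R.~Downey, and M.~Fellows. Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. \emph{Annals of Pure and Applied Logic}, 73, 1995.

\bibitem[Alekhnovich and Razborov(2008)]{ar08}
M.~Alekhnovich and A.~Razborov. Resolution is not automatizable unless W[P] is tractable. \emph{SIAM Journal on Computing}, 38, 2008.

\bibitem[Alon et~al.(2021)]{adt21}
T.~Alon, P.~D\"utting, and I.~Talgam-Cohen. Contracts with private cost per unit-of-effort. In \emph{EC}, 2021.

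\bibitem[Arora et~al.(1998)]{almss98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45, 1998.

\bibitem[Bernasconi et~al.(2025)]{bcc25}
M.~Bernasconi, M.~Castiglioni, and A.~Celli. Single-dimensional contract design: Efficient algorithms and learning. arXiv:2502.11661, 2025.

\bibitem[Castiglioni et~al.(2021)]{cmg21}
M.~Castiglioni, A.~Marchesi, and N.~Gatti. Bayesian agency: Linear versus tractable contracts. arXiv:2106.00319, 2021.

\bibitem[Castiglioni et~al.(2022)]{cmg22}
M.~Castiglioni, A.~Marchesi, and N.~Gatti. Designing menus of contracts efficiently: The power of randomization. arXiv:2202.10966, 2022.

\bibitem[Castiglioni et~al.(2025)]{cclxz25}
M.~Castiglioni, J.~Chen, M.~Li, H.~Xu, and S.~Zuo. A reduction from multi-parameter to single-parameter Bayesian contract design. In \emph{SODA}, 2025. arXiv:2404.03476.

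\bibitem[Clarkson(1995)]{c95}
K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.

\bibitem[Dinur et~al.(2005)]{dgkr05}
I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM Journal on Computing}, 34, 2005.

\bibitem[Dinur and Safra(2005)]{ds05}
I.~Dinur and S.~Safra. On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics}, 162, 2005.

\bibitem[D\"utting et~al.(2019)]{drt19}
P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen. Simple versus optimal contracts. In \emph{EC}, 2019. arXiv:1808.03713.

\bibitem[D\"utting et~al.(2020)]{drt20}
P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen. The complexity of contracts. In \emph{SODA}, 2020. arXiv:2002.12034.

\bibitem[Eickmeyer et~al.(2008)]{egg08}
K.~Eickmeyer, M.~Grohe, and M.~Gr\"uber. Approximation of natural W[P]-complete minimisation problems is hard. In \emph{CCC}, 2008.

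\bibitem[Flum and Grohe(2006)]{fg06}
J.~Flum and M.~Grohe. \emph{Parameterized Complexity Theory}. Springer, 2006.

\bibitem[G\"artner and Welzl(2001)]{gw01}
B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.

\bibitem[Guruganesh et~al.(2021)]{gsw21}
G.~Guruganesh, J.~Schneider, and J.~Wang. Contracts under moral hazard and adverse selection. In \emph{EC}, 2021. arXiv:2010.06742.

\bibitem[Guruswami et~al.(2005)]{ghkkkm05}
V.~Guruswami, J.~Hartline, A.~Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry. On profit-maximizing envy-free pricing. In \emph{SODA}, 2005.

\bibitem[Halld\'orsson(2000)]{h00}
M.~Halld\'orsson. Approximations of weighted independent set and hereditary subset problems. \emph{Journal of Graph Algorithms and Applications}, 4(1):1--16, 2000.

\bibitem[MIT Hardness Group et~al.(2026)]{mit26}
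MIT Hardness Group, J.~Brunner, E.~Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem[Raz(1998)]{r98}
R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27, 1998.

\end{thebibliography}

\end{document}
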